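# On the number of tables in collapsed representations of hierarchical Completely Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The collapsed representation of a hierarchical completely random measure (CRM) seats the words of each document at latent tables, which can far outnumber the topics. This paper asks how many tables can be removed if the model may be replaced by any other Chinese restaurant franchise whose topic counts are close in total variation. For a single document, one table per topic is enough. We prove that a second document changes the answer. If the base CRM has power-law growth and the tables are numerous, every such franchise must keep a constant fraction of them, whatever the object-specific CRM. The fraction tends to one as the number of documents grows and the error vanishes. For a gamma base, a fixed number $n\ge2$ of documents and order $s$ tables per document, no hierarchical CRM saves more than a factor $\exp(O(\sqrt{\log s}))$. This order is attained when the object-specific CRM is gamma or generalized gamma. When both measures are gamma and the base has mass parameter below one, we construct a franchise outside the CRM class that saves more.

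## 1 Introduction

In a mixed membership model, an object such as a document draws on several latent features, or topics, which it shares with other objects. The Chinese restaurant franchise (Teh et al., 2006) produces this sharing through an intermediate layer. Each document is a restaurant, its words are customers grouped at tables, and each table orders a dish, that is, a topic, from a common menu. Pandey and Dukkipati (2016) derived such a representation for Poisson processes directed by an arbitrary hierarchy of CRMs. Their Gibbs sampler stores every table and resamples its dish in every sweep.

Many tables in a restaurant may order the same dish, and there have been several attempts to economize on them. Kneser–Ney smoothing corresponds to allowing one table per dish (Teh, 2006). Wang et al. (2011) truncate the number of tables in each document. Nguyen et al. (2020) study the total variation error of such a model when its base is also made finite, and Campbell et al. (2019) give truncation bounds for general CRMs. Catalano and Del Sole (2025) avoid tables by sampling other latent variables. For a *given* franchise, the numbers of tables and dishes are well understood (Camerlenghi et al., 2019; Bassetti et al., 2020; Favaro et al., 2025). We are not aware of a lower bound over *all* franchises that approximate a given law, beyond the obvious one table for each dish in each restaurant.

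In this paper, we determine how far the representation of Pandey and Dukkipati can be compressed. There is reason to expect large savings. By Poisson–Dirichlet duality (Pitman, 1999), a single restaurant cannot tell where one level of a hierarchy ends and the next begins. With two restaurants, we show that most of this freedom disappears.

The contributions are listed below. Here $s$ is the order of the number of tables per restaurant.

- For a base with power-law growth and $n\ge2$ documents, every accurate franchise needs order $ns$ tables once $ns$ is large. For a generalized gamma base with discount $d\in(0,1)$ and large $s$, the obvious bound is only of order $ns^d$. As $n\to\infty$, the original franchise is optimal to leading order.
- For a gamma base, fixed $n\ge 2$, and a gamma or generalized gamma object-specific measure, the best hierarchical CRM uses $s\exp(-\Theta(\sqrt{\log s}))$ tables.
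- For two gamma levels with base mass $\theta$ and fixed $n$, general franchises achieve $s\exp(-(\log s)^\gamma)$ tables for every $\gamma<1/(1+\theta)$, with vanishing error.

Accuracy always refers to the latent topic counts, and not only to the words generated from them. The bounds concern franchises, so they do not restrict algorithms that use no tables.

## 2 Preliminaries and background

### 2.1 Poisson process

We use the marking and mapping theorems (Kingman, 1993) without comment. For finite measures $\nu,\tilde\nu$, let $H^2=\int(\sqrt{d\nu}-\sqrt{d\tilde\nu})^2$. The Poisson processes with these mean measures have Hellinger affinity $e^{-H^2/2}$ (Reiss, 1993). Their total variation distance $\mathrm{TV}$ therefore satisfies
$$1-e^{-H^2/2}\le \mathrm{TV}\le H. \tag{1}$$
By coupling, $\mathrm{TV}$ is also at most the total mass of $|\nu-\tilde\nu|$. By the Cauchy–Schwarz inequality, for every measurable $B$,
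$$|\nu-\tilde\nu|(B)\le H\big(2\sqrt{\nu(B)}+H\big). \tag{2}$$

### 2.2 Completely random measures

Let $S$ be a standard Borel space, and let $\rho$ be a nonzero Lévy measure with Laplace exponent $\psi(x)=\int(1-e^{-xz})\rho(dz)$. A random measure $\Phi\sim\mathrm{CRM}(\rho,\mu)$ is $\sum_k z_k\delta_{y_k}$, where the pairs $(z_k,y_k)$ form a Poisson process with mean measure $\rho\otimes\mu$. The function $\psi$ is concave and strictly increasing.

The generalized gamma process with mass $\theta$ and discount $d\in(0,1)$ has $\psi(x)=\theta((1+x)^d-1)/d$. The case $d=0$ is the gamma process, with $\psi(x)=\theta\log(1+x)$. We write $S_\beta$ for a positive stable variable with $\mathbb E e^{-xS_\beta}=e^{-x^\beta}$.

## 3 The model and its franchises

Let $\mu$ be a non-atomic probability measure on $S$. The model $P$ under study is
$$\Phi\sim\mathrm{CRM}(\rho,\mu),\qquad \Lambda_i\mid\Phi\sim\mathrm{CRM}(\bar\rho,\Phi),\qquad N_i\mid\Lambda_i\sim\text{Poisson Process}(t\Lambda_i), \tag{3}$$
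for $1\le i\le n$, with the objects independent given $\Phi$. The exposure $t>0$ controls document length. It can be absorbed into $\bar\rho$, which gives the model of Pandey and Dukkipati. Let $\psi,\bar\psi$ be the two Laplace exponents, and put
$$s=\bar\psi(t),\qquad L=\log s .$$
All proofs are deferred to the appendix.

### 3.1 The collapsed representation and its competitors

A **franchise** consists of a random probability measure $G$ on $S$ and, for each restaurant, a finite list of positive table sizes. Their joint law is arbitrary. Given these, the tables receive independent dishes from $G$, and $N_i(\{y\})$ is the number of customers of restaurant $i$ eating dish $y$. We write $T$ for the total number of tables, and $\|P-Q\|$ for the total variation distance between the laws of $(N_1,\dots,N_n)$ under two franchises.

This class contains hierarchical Dirichlet and Pitman–Yor processes, hierarchical species sampling models, and the truncation of Wang et al. It also contains (3), by the following form of the representation of Pandey and Dukkipati.

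**Lemma 3.1.** *Model (3) is a franchise with $G=\Phi/\Phi(S)$. Given $\Phi$, the restaurants are independent. Each has a $\mathrm{Poisson}(s\Phi(S))$ number of tables, whose sizes are independent with law*
$$\pi_j=\frac1s\int e^{-tz}\frac{(tz)^j}{j!}\,\bar\rho(dz),\qquad j\ge1 .$$

A **hierarchical CRM model** means (3), with any choice of $\rho,\bar\rho$ and non-atomic $\mu$, equipped with this franchise. Under $P$, a restaurant has order $s$ tables but only $\psi(s)$ dishes on average.

**Note 1:** If $n=1$, the dishes of $N_1$ are independent draws from $\mu$, independent of their counts. Taking $G=\mu$ gives an exact franchise with one table per dish.

To make the tables leave a trace in the data, we add some randomness. In any franchise, give each customer an independent **arrival time** $\bar\psi(tU)\in(0,s)$, where $U$ is uniform on $(0,1)$ and $\bar\psi$ is always the exponent of $P$. A table arrives with its first customer. The times can be assigned from $N_1,\dots,N_n$ alone, so including them does not change $\|P-Q\|$.

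**Lemma 3.2.** *Consider a hierarchical CRM model with base $\tilde\Phi$ and object-specific exponent $\bar\chi$. Given $\tilde\Phi$, the arrival times and dishes of the tables of each restaurant form a Poisson process on $(0,s)\times S$ with mean measure $da(x)\,\tilde\Phi(dy)$, where $a=\bar\chi\circ\bar\psi^{-1}$. Under $P$, $a(x)=x$.*

### 3.2 A lower bound for every franchise

We say that the base has **power-law growth** if, for some $\kappa>0$,
$$x\psi'(x)\ge\kappa\psi(x)\qquad\text{for all }x\ge1. \tag{4}$$

The first tool says that a set of tables is unlikely to show many more dishes than a larger set, whatever the menu. Let $D(A)$ be the number of distinct dishes at a set $A$ of tables.

**Lemma 3.3.** *Let the dishes be independent draws from a fixed $G$, and let $A,B$ be fixed sets of tables with $|A|\le|B|$. For $0\le l<u$,*
$$\Pr\{D(A)\ge u,\ D(B)\le l\}\le \frac{4u}{(u-l)^2}.$$

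Under $P$, one restaurant observed until slightly after time $2x$ has more dishes than two restaurants observed until time $x$. By Lemma 3.3, it must then have more tables as well, in any franchise that imitates $P$. So the number of tables must double whenever the time roughly doubles. This is a finite-sample version of the classical construction of the additive generator of an associative operation (Aczél, 1966).

**Proposition 3.4.** *Assume (4), and let $\varepsilon\in(0,1)$. There are positive constants $c,n_0,s_0$, depending only on $\rho$ and $\varepsilon$, such that the following hold for all $\bar\rho$ and $t$, all $n\ge2$ with $ns\ge s_0$, and every franchise $Q$.*

*(a) $Q(T\ge c\,ns)\ge1-\|P-Q\|-\varepsilon$.*

*(b) If also $n\ge n_0$, then for every $r\ge0$,*
$$Q\big(T\le(1-\varepsilon)r\big)\le P(T\le r)+\|P-Q\|+\varepsilon .$$

Under $P$, the variable $T$ is mixed Poisson with mean $ns\Phi(S)$. Hence (a) is optimal up to the constant, and (b) is optimal including the constant. In particular, if $\|P-Q\|<1-\varepsilon$ and $Q$ caps the number of tables in each restaurant, the cap must be at least $cs$.

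**Example 1: Sums of generalized gamma processes.** Let the base be a finite sum of generalized gamma processes with largest discount $d>0$. The ratio $x\psi'(x)/\psi(x)$ is positive, continuous and tends to $d$, so (4) holds. Suppose the object-specific measure is generalized gamma with discount $b>0$. One document can then be represented with order $t^{bd}$ tables, whereas two documents require order $t^b$. With a gamma object-specific measure, as in the experiments of Pandey and Dukkipati, the two orders are $(\log t)^d$ and $\log t$.

## 4 The gamma base measure

Throughout this section $\psi(x)=\theta\log(1+x)$, which violates (4). Each doubling of time now brings only a bounded number of new dishes on average, and errors accumulate over the order $L$ doublings.

### 4.1 Competing hierarchical CRMs

**Proposition 4.1.** *Fix $\theta>0$, $n\ge2$ and $\varepsilon\in(0,1)$.*

*(a) There are $C$ and $s_0$, depending only on $\theta$ and $\varepsilon$, with the following property. For all $\bar\rho$ and $t$ with $s\ge s_0$, every hierarchical CRM model $Q$ with $\|P-Q\|\le1-\varepsilon$ satisfies*
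$$Q\big(T\le s\,e^{-C\sqrt L}\big)\le2e^{-\theta\sqrt L/2}.$$

*(b) Let $\bar\rho$ be generalized gamma with unit mass and discount $b\in[0,1)$. There is $c=c(\theta,b,n,\varepsilon)>0$ such that, for all large $t$, some hierarchical CRM model $Q$ satisfies*
$$\|P-Q\|\le\varepsilon,\qquad \mathbb E_QT\le s\,e^{-c\sqrt L}.$$

The model in (b) replaces $\theta$ by $\theta/\beta$ and $\bar\psi$ by $\bar\psi^\beta$, with $1-\beta$ of order $L^{-1/2}$. It is modelled on the duality of Pitman (1999). Part (a) shows that no other change of the two Lévy measures improves the order of the exponent.

**Example 2: The Gamma-Gamma and Gamma-Generalized Gamma models.** These are the two hierarchies worked out by Pandey and Dukkipati. At a fixed error $\varepsilon\le1/2$, the best hierarchical CRM uses $(\log t)\exp(-\Theta(\sqrt{\log\log t}))$ tables in the first case and $t^b\exp(-\Theta(\sqrt{\log t}))$ in the second.

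### 4.2 Tables that adapt to the menu

In a hierarchical CRM model, the law of the table sizes does not depend on $G$. A general franchise can look at $G$ and economize at those scales where $G$ happens to have no atoms.

**Proposition 4.2.** *Let $\bar\psi(x)=\log(1+x)$, and fix $\theta>0$, $n\ge1$ and $0<\gamma<1/(1+\theta)$. There are franchises $Q_t$ such that, as $t\to\infty$,*
$$\|P-Q_t\|\to0,\qquad Q_t\big(T\le s\,e^{-L^\gamma}\big)\to1 .$$

**Note 2:** When $\theta<1$, we may take $\gamma>1/2$. The restriction to hierarchical CRM models in Proposition 4.1(a) therefore cannot be removed. We do not claim that the exponent $1/(1+\theta)$ is optimal.

## 5 Conclusion

Tables are usually regarded as a bookkeeping device. For a base with power-law growth, two documents already force their order of magnitude, and many documents force their number to leading order. No change of prior or truncation within the franchise class can improve the collapsed representation beyond that. A gamma base leaves a subpolynomial saving among hierarchical CRMs, whose order in the exponent we have determined for the standard object-specific measures. The optimum over all franchises for a gamma base remains open.

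## Appendix

### Proof of Lemmas 3.1 and 3.2

Summing the Poisson series gives
$$s\sum_{j\ge1}\pi_j\big(1-(1-u)^j\big)=\bar\psi(tu),\qquad 0\le u\le1. \tag{5}$$
Given $\Phi$, the Laplace functional of $N_i$ at $f\ge0$ is $\exp\{-\int\bar\psi(t(1-e^{-f}))\,d\Phi\}$. By (5), the compound Poisson process in Lemma 3.1 has the same functional.

A table of size $j$ arrives by time $\bar\psi(tu)$ with probability $1-(1-u)^j$. Apply (5) to the model with exponent $\bar\chi$. The tables arriving by that time have mean measure $\bar\chi(tu)\tilde\Phi$, and the marking theorem gives Lemma 3.2. ∎

### Proof of Lemma 3.3

Deleting a table lowers $D(A)$ by one if its dish is unique in $A$, and otherwise leaves it unchanged. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) therefore gives $\operatorname{Var}D(A)\le\mathbb ED(A)$. The same holds for $B$.

The means satisfy $k_A\le k_B$, since they depend only on the sizes of the sets. Put $v=(u+l)/2$. If $k_A\le v$, Chebyshev's inequality gives $\Pr\{D(A)\ge u\}\le v/(u-v)^2$. Otherwise $k_B>v$, and
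$$\Pr\{D(B)\le l\}\le \frac{k_B}{(k_B-l)^2}\le \frac{v}{(v-l)^2}.$$
Both bounds are at most $4u/(u-l)^2$. ∎

### Proof of Proposition 3.4

We construct a statistic $\hat T$ that is a lower confidence bound for $T$ in every franchise. Constants $C$ depend only on $\rho$.

*Scales.* Take two disjoint groups of $m=\lfloor n/2\rfloor$ restaurants. Let $M\ge2^{4/\kappa}$ be a large constant, and assume $ms>M$. Define
$$y_0=ms,\qquad \eta_j=y_j^{-\kappa/4},\qquad y_{j+1}=\tfrac12(1-\eta_j)y_j ,$$
and stop at the first $J$ with $y_J\le M$. Then $y_J>M/4$, and $y_j>2^{J-1-j}M$ for $j<J$. Consequently
$$2^J=\frac{ms}{y_J}\prod_{j<J}(1-\eta_j)\ge\frac{ms}{y_J}\big(1-CM^{-\kappa/4}\big). \tag{6}$$

Let $\Delta_j=\psi(y_j)-\psi(2y_{j+1})$. Concavity and (4) give $\Delta_j\ge\eta_jy_j\psi'(y_j)\ge\kappa\eta_j\psi(y_j)$. Condition (4) also gives $\psi(y)\ge\psi(1)y^\kappa$ for $y\ge1$. Hence
$$\sum_{j<J}\frac{\psi(y_j)}{\Delta_j^2}\le C\sum_{j<J}y_j^{-\kappa/2}\le CM^{-\kappa/2}. \tag{7}$$

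*The statistic.* For $g=1,2$, let $A_{g,j}$ be the set of tables of group $g$ that arrive by time $y_j/m$, and let $B_j=A_{1,j}\cup A_{2,j}$. These sets are hidden. However, $D(A_{g,j})$ and $D(B_j)$ can be read from the customers' dishes and arrival times.

Let $\mathcal E$ be the event that, for all $j<J$ and both $g$,
$$D(A_{g,j})\ge\psi(y_j)-\Delta_j/3,\qquad D(B_{j+1})\le\psi(2y_{j+1})+\Delta_j/3 .$$
Let $V$ be the number of restaurants in the two groups that have a customer by time $y_J/m$. Define
$$\hat T=2^JV\,\mathbf 1_{\mathcal E}.$$

*Validity in every franchise.* Under $Q$, condition on $G$, the table sizes and the arrival times. This fixes the sets, and the dishes remain independent draws from $G$. By Lemma 3.3,
$$Q\big(\mathcal E,\ |A_{g,j}|\le|B_{j+1}|\big)\le36\,\psi(y_j)/\Delta_j^2 .$$
If $\mathcal E$ occurs and none of these exceptional events does, then $|B_j|\ge2|B_{j+1}|$ for every $j<J$. In that case $T\ge|B_0|\ge2^J|B_J|\ge2^JV$. By (7),
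$$Q(T<\hat T)\le CM^{-\kappa/2}. \tag{8}$$

*Size under $P$.* By Lemma 3.2, a base atom of weight $z$ appears in $A_{g,j}$ with probability $1-e^{-zy_j}$. Thus $D(A_{g,j})$ and $D(B_j)$ are Poisson with means $\psi(y_j)$ and $\psi(2y_j)$. Chebyshev's inequality and (7) give
$$P(\mathcal E^c)\le CM^{-\kappa/2}.$$
Also $P(V=0)=e^{-\psi(2y_J)}\le e^{-\psi(M/2)}$.

*Part (a).* For large $M$, inequality (6) and $m\ge n/3$ give $2^J\ge ns/(6M)$. Since $\hat T$ is a function of the customers' dishes and arrival times,
$$Q\Big(T\ge\frac{ns}{6M}\Big)\ge1-\|P-Q\|-CM^{-\kappa/2}-e^{-\psi(M/2)}.$$
Choose $M$ so that the last two terms total at most $\varepsilon$, and take $s_0>3M$.

*Part (b).* Since $\psi$ is unbounded, $0<\Phi(S)<\infty$ almost surely. Choose a compact interval in $(0,\infty)$ that contains $\Phi(S)$ with probability at least $1-\varepsilon/8$. Given $\Phi(S)=\varphi$, under $P$ we have
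$$V\sim\mathrm{Binomial}\big(2m,\,1-e^{-\varphi y_J/m}\big),\qquad T\sim\mathrm{Poisson}(ns\varphi).$$
Take $M$ large, and then take $n_0$ and $s_0$ large. By Chebyshev's inequality, uniformly over that interval,
$$V\ge(1-\varepsilon/4)\,2\varphi y_J\qquad\text{and}\qquad T\le(1+\varepsilon/4)\,ns\varphi$$
with conditional probability at least $1-\varepsilon/8$.

We can also ensure that $2m/n\ge1-\varepsilon/4$, that the last factor in (6) is at least $1-\varepsilon/4$, and that $P(\mathcal E^c)$ and the bound in (8) are at most $\varepsilon/4$. Then $\hat T\ge(1-\varepsilon/4)^4T\ge(1-\varepsilon)T$ with $P$-probability at least $1-\varepsilon/2$. Finally,
$$Q\big(T\le(1-\varepsilon)r\big)\le P\big(\hat T\le(1-\varepsilon)r\big)+\|P-Q\|+\frac\varepsilon4\le P(T\le r)+\|P-Q\|+\varepsilon .\qquad∎$$

### Proof of Proposition 4.1(a)

Constants $C$ depend only on $\theta$ and $\varepsilon$, and $L$ is large. Let $\tilde\rho$ be the base Lévy measure of $Q$, and let $a$ be as in Lemma 3.2. The function $a$ is continuous and strictly increasing, with $a(0)=0$.

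*First arrivals.* For each dish served in both of the first two restaurants, record its two first arrival times $(x_1,x_2)$. The base atoms have distinct locations, so these pairs form a Poisson process on $(0,s)^2$. Under $P$, its mean measure is
$$\nu(dx)=\theta(1+x_1+x_2)^{-2}\,dx_1dx_2 .$$
Under $Q$, call the mean measure $\tilde\nu$. In the coordinates $a_i=a(x_i)$, it has density $h(a_1+a_2)$, where
$$h(v)=\int z^2e^{-zv}\tilde\rho(dz)$$
is decreasing.

By (1), $H^2\le2\log(1/\varepsilon)$. The total mass of $\nu$ is at most $\psi(s)\le\theta L+C$. So (2) gives
$$|\nu-\tilde\nu|\big((0,s)^2\big)\le C\sqrt L. \tag{9}$$

We compare the two integrals of
$$q(x_1,x_2)=\frac{\min(a_1,a_2)}{\max(a_1,a_2)}\in(0,1].$$
Put
$$p(v)=\frac{2e^{-v}}{(1+e^{-v})^2}\quad(v>0),\qquad g(\beta)=\int_0^\infty e^{-\beta v}p(v)\,dv .$$
Here $p$ is the density of $|\log(U/(1-U))|$ for uniform $U$. The function $g$ is convex, and $g'(1)<0$.

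*The integral under $Q$.* On the triangle $a_1+a_2\le a(s)$, the density depends only on the sum. The fraction $a_1/(a_1+a_2)$ is therefore uniform, and $q$ has average $g(1)$ there.

To bound the rest of the square, choose $x_*$ with $a(x_*)=a(s)/2$. Let $I_0=(0,x_*]$ and $I_1=(x_*,s)$. Since $h$ decreases, $\tilde\nu(I_1\times I_1)\le\tilde\nu(I_0\times I_1)$. The complement of the triangle does not meet $I_0\times I_0$, so by symmetry its mass is at most $3\tilde\nu(I_0\times I_1)$. Now
$$\nu(I_0\times I_1)\le\theta\int_0^{x_*}\frac{dx}{1+x+x_*}\le\theta\log2 .$$
By (2), the complement has $\tilde\nu$-mass at most $C$. Together with (9), this yields
$$\int q\,d\tilde\nu\le\theta L\,g(1)+C\sqrt L. \tag{10}$$

*The integral under $P$.* Let
$$x_0=e^{\sqrt L},\qquad \ell=L-\sqrt L,\qquad \omega=\log\frac{a(s)}{a(x_0)}.$$
On the region $\max(x_1,x_2)\ge x_0$, replacing $\nu$ by $\theta(x_1+x_2)^{-2}dx_1dx_2$ changes the measure by total mass at most $2\theta$. In the coordinates $\xi=\log\max(x_1,x_2)$ and $v=|\log(x_1/x_2)|$, the new measure is $\theta p(v)\,d\xi\,dv$.

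Let $F(\xi)=\log a(\max(e^\xi,x_0))$ for $\xi\le L$. Since $F$ is nondecreasing with total increase $\omega$,
$$\int_{\sqrt L}^L\big(F(\xi)-F(\xi-v)\big)\,d\xi\le v\omega .$$
By Jensen's inequality,
$$\int_{\sqrt L}^Le^{-(F(\xi)-F(\xi-v))}\,d\xi\ge\ell e^{-v\omega/\ell}.$$
The integrand lies in $[0,1]$ and equals $q$ unless $\xi<\sqrt L+v$. Integrating against $\theta p(v)\,dv$, which has a finite first moment, gives
$$\int q\,d\nu\ge\theta\ell\,g(\omega/\ell)-C. \tag{11}$$

*Conclusion.* Combining (9), (10) and (11), we get $\ell\,(g(\omega/\ell)-g(1))\le C\sqrt L$. By convexity, the left side is at least $|g'(1)|(\ell-\omega)$. Hence
$$\omega\ge L-C_1\sqrt L$$
for a constant $C_1=C_1(\theta,\varepsilon)$.

We have $\nu((0,x_0]^2)\ge\theta(\sqrt L-\log2)$, so (2) gives $\tilde\nu((0,x_0]^2)\ge\theta\sqrt L/2$. Under $Q$, restaurant 1 therefore has a table by time $x_0$ except with probability $e^{-\theta\sqrt L/2}$. Given the number of its tables, each arrives by $x_0$ with probability $e^{-\omega}$. A union bound gives
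$$Q(T\le r)\le e^{-\theta\sqrt L/2}+re^{-\omega}.$$
Take $r=s\exp(-(C_1+\theta/2)\sqrt L)$. ∎

### Proof of Proposition 4.1(b)

Let $\beta=1-\lambda/\sqrt L$, where $\lambda>0$ is a small constant, and assume $\beta\ge1/2$. Let $Q$ have a gamma base of mass $\theta/\beta$, the same $\mu$, and object-specific exponent $\bar\psi^\beta$. This is the exponent of the original subordinator run at an independent $\beta$-stable time. Then
$$\mathbb E_QT=n(\theta/\beta)s^\beta\le s\,e^{-\lambda\sqrt L/2}$$
for large $t$. It remains to bound $\|P-Q\|$.

Let $K_w$ be the law with Laplace transform $e^{-w\bar\psi}$. Under $P$, the base weights $w$ have mean measure $\theta e^{-w}dw/w$. The $n$ object-specific weights of an atom are independent with law $K_w$.

Under $Q$, write each base weight as $w^\beta$. Then $w$ has mean measure $\theta e^{-w^\beta}dw/w$, and the object-specific weights are independent with law $\mathbb EK_{wS_\beta}$. In both models, the counts arise from these weights in the same way.

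*A scale-free approximation.* Let $E$ be a standard exponential variable. Define
$$\zeta=S_b^b,\quad \Theta(v)=(v/b)^{1/b}\quad\text{if }b>0;\qquad \zeta=1/E,\quad\Theta(v)=e^{-1/v}\quad\text{if }b=0.$$
Let $K_w^\circ$ be the law of $\Theta(w\zeta)$. We claim that
$$\mathrm{TV}(K_w,K_w^\circ)\le C_b\,w. \tag{12}$$
If $b>0$, the density of $K_w$ relative to $K^\circ_w$ is $e^{w/b-x}\ge e^{-x}$. The distance is then at most $\int(1-e^{-x})K_w^\circ(dx)=1-e^{-w/b}$. If $b=0$ and $w\le1$, the density ratio on $(0,1)$ is $e^{-x}/\Gamma(1+w)\ge e^{-x}$. The distance is then at most $\int xK_w^\circ(dx)\le w$. For $w>1$ the claim is trivial.

Next, with $S_\beta$ independent of $\zeta$, we claim that the Hellinger distance between the laws satisfies
$$H(\zeta,S_\beta\zeta)\le C_b(1-\beta). \tag{13}$$
The location-scale family of $-\log E$ has Fisher information equal to a fixed finite matrix divided by the squared scale. Its Hellinger distance is therefore Lipschitz in location and scale, as long as the scale stays in a compact subset of $(0,\infty)$. If $b=0$, then $S_\beta/E$ has the law of $E^{-1/\beta}$, and (13) follows.

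If $b>0$, then $S_\beta\zeta$ has the law of $S_{b\beta}^{\,b}$. We use the representation of Kanter (1975): for $U$ uniform on $(0,\pi)$ and independent of $E$,
$$\log S_c\overset d=m_c(U)-\frac{1-c}c\log E,\qquad m_c(u)=\log\frac{\sin cu}{\sin u}+\frac{1-c}c\log\frac{\sin(1-c)u}{\sin u}.$$
For $c\in[b/2,b]$, we have $|\partial_cm_c(u)|\le C_b(1+|\log(\pi-u)|)$, which is square integrable. Conditioning on $U$ and using the convexity of $H^2$ proves (13).

*Three ranges.* Fix $w_0\in(0,1)$. The atoms in the following ranges are independent, so the errors add.

1. **$w<1/(sL)$.** Under $Q$, the expected number of these atoms with a nonzero count is at most $\theta n\int_0^{1/(sL)}(ws)^\beta\,dw/w$, which tends to zero. Under $P$, the same bound holds with $\beta=1$.

2. **$w>w_0$.** The map $w\mapsto K_w$ is continuous in total variation, by Scheffé's lemma. Also $S_\beta\to1$ in probability as $\beta\to1$. By dominated convergence, the two finite mean measures of the atoms and their object-specific weights differ by total mass $o(1)$.

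3. **$1/(sL)\le w\le w_0$.** In both models, replace the factor $e^{-w}$ or $e^{-w^\beta}$ by $1$, and replace $K$ by $K^\circ$. We have
$$\mathbb E\min(1,C_bwS_\beta)\le2\,\mathbb E(1-e^{-C_bwS_\beta})\le2(C_bw)^\beta .$$
With (12), this shows that each mean measure changes by total mass $O(\sqrt{w_0})$, uniformly in $t$. The resulting models have the same measure $\theta\,dw/w$, of mass at most $2\theta L$. Their weights have the laws of $\Theta(w\zeta)$ and $\Theta(wS_\beta\zeta)$. By (13), their mean measures satisfy
$$H^2\le2\theta L\cdot nC_b^2(1-\beta)^2=2\theta nC_b^2\lambda^2 .$$

Apply (1), let $t\to\infty$, and then let $w_0\to0$. This gives
$$\limsup_{t\to\infty}\|P-Q\|\le C_b\lambda\sqrt{2\theta n}.$$
Choose $\lambda$ so that the right side is less than $\varepsilon$. ∎

### Proof of Proposition 4.2

Take a Poisson process of rate $z$ on $(0,\infty)$, whose points $x$ we call depths. Give each point the weight $e^{-x}E_x$, with independent standard exponential variables $E_x$. The total weight is $\mathrm{Gamma}(z,1)$ (Bondesson, 1982), since
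$$z\int_0^\infty\frac{ue^{-x}}{1+ue^{-x}}\,dx=z\log(1+u).$$
This describes the object-specific weight of a base atom $z$ under $P$.

*Selecting gaps.* Choose $\gamma<\gamma_1<\gamma_2$ with $\gamma_1+\theta\gamma_2<1$, and put
$$r=\lceil L^{\gamma_1}\rceil,\qquad R=L^{\gamma_2},\qquad M=(\log L)^2,\qquad c_l=L(MR)^l .$$
Take $t$ large enough that $MR\ge4$. Consider the indices $l\ge1$ with $c_l\le s$. Their number is $L^{1-o(1)}$ and at most $L$.

Draw $\Phi=\sum_kz_k\delta_{y_k}$ as under $P$. Call $l$ empty if no $1/z_k$ lies in $[c_l/M,c_lR)$. These intervals are disjoint, so the indices are empty independently, each with probability at least $(MR)^{-\theta}$. The expected number of empty indices is at least $L^{1-\theta\gamma_2-o(1)}$. Hence at least $r$ are empty with probability tending to one.

Select the first $r$ empty indices, or all of them if there are fewer. Call the corresponding $c_l$ cuts, and let $j(x)$ count the cuts in $(0,x]$. Successive cuts differ by a factor of at least $4$, so for every cut $c$,
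$$\int_0^c2^{j(c)-j(x)}\,dx\le\sum_{i\ge0}2^{i+1}4^{-i}c=4c. \tag{14}$$

*The franchise.* Let
$$\tilde\Phi=\sum_k2^{j(1/z_k)}z_k\,\delta_{y_k},\qquad G=\tilde\Phi/\tilde\Phi(S).$$
Independently in each restaurant, place potential tables at the depths of a Poisson process with mean measure $\tilde\Phi(S)2^{-j(x)}dx$. Give a table at depth $x$ a $\mathrm{Poisson}(te^{-x}E_x)$ number of customers, and discard the unoccupied tables. Draw the dishes from $G$.

*Number of tables.* Since $c_l\ge4^l$, we have $2^{j(1/z)}z\le\max(z,\sqrt z)$. Hence $\mathbb E\tilde\Phi(S)\le3\theta$. A table at depth $x$ is occupied with probability at most $\min(1,te^{-x})$, and $te^{-s}\le1$. On the event that there are $r$ cuts, (14) therefore gives
$$\mathbb E[T\mid\Phi]\le6n\,2^{-r}s\,\tilde\Phi(S).$$
By Markov's inequality, $T\le se^{-L^\gamma}$ with probability tending to one.

*Accuracy.* Condition on $\Phi$. In both models the weights of different dishes and restaurants are independent. A dish of base weight $z$ receives points at rate $z$ under $P$, and at rate $z2^{j(1/z)-j(x)}$ under $Q_t$.

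Let $c^-$ be the last cut not exceeding $1/z$, or $0$ if there is none. Let $c^+$ be the first cut exceeding $1/z$, or $\infty$ if there is none. The rates agree on $[c^-,c^+)$. Couple the two processes so that the new one contains the old one below $c^-$ and is a thinning of it beyond $c^+$.

By (14), the probability of any point below $c^-$ is at most $4zc^-$. If $c^+=\infty$, the total weights agree outside this event. If $c^+<\infty$, the old process has a point below $c^+/2$ except with probability $e^{-zc^+/2}$. Outside these two exceptional events, the processes have the same first point $x_1<c^+/2$. The total weights then differ only by the weight removed beyond $c^+$, which has mean at most $ze^{-c^+}$.

Condition on everything except $E_{x_1}$. Shifting a standard exponential variable by $v$ changes its law by at most $v$ in total variation. The laws of the two total weights are therefore at distance at most
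$$4zc^-+e^{-zc^+/2}+ze^{-c^+/2}. \tag{15}$$

We now sum (15) over the atoms and take expectations. The cuts come from empty indices, so $zc^-\le1/R$ and $zc^+>M$.

- The selection of $l$ depends only on atoms with $z>1/(c_lR)$. The remaining atoms are independent of these and have expected total weight at most $\theta/(c_lR)$. The first term therefore contributes at most $4\theta r/R$.
- Summing over all candidate indices, the second term contributes at most $\theta L\int_M^\infty e^{-v/2}\,dv/v$.
- Since $c^+\ge L$ and $\mathbb E\Phi(S)=\theta$, the third term contributes at most $\theta e^{-L/2}$.

All three contributions tend to zero. In both models, the count of a dish is Poisson with mean $t$ times its total weight. Summing over the $n$ restaurants gives $\|P-Q_t\|\to0$. ∎
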